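# Optimal Bayes Regret for Probability Threshold and Other Monotone Robustness Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

A design is often judged by the probability that its performance clears a required level as the environment varies. Under a Gaussian process prior, the known regret bounds for this probability threshold robustness (PTR) measure forgive a fixed loss in every round and grow polynomially with the number of designs. We determine the optimal worst-case rate of the ordinary Bayes regret. Up to logarithmic factors it is
$$\min\{\kappa_T\sqrt T,\ \kappa_T^{2/5}T^{3/5}\},$$
where $\kappa_T$ is the maximum information gain. The usual rate $\sqrt{T\kappa_T}$ is therefore unattainable in general. The upper bound holds for every bounded monotone robustness measure, with no continuity or margin assumption. It needs a positivity condition on the kernel, which Gaussian and Matérn kernels satisfy and which cannot be dropped. For the Gaussian kernel on a continuous design set our algorithm has regret $\tilde O(\sqrt T)$, whereas Thompson sampling has regret $\Omega(T^{3/4})$ already on the unit square.

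## 1 Introduction

An engineer chooses the design $x$ of a product but not the environment $w$ in which it will be used. Both can be set in a simulator, which returns a noisy value of the performance $f(x,w)$. If the product must exceed a level $h$ and the environment has distribution $P_w$, the quantity to maximize is the PTR measure
$$p_{\rm upper}(x)=\int_\Omega \mathbf 1[f(x,w)>h]\,P_w(dw).$$

Iwazaki, Inatsu and Takeuchi [1] studied this problem with a Gaussian process (GP) prior on $f$. The difficulty is that an arbitrarily small error in $f$ can change $p_{\rm upper}$ by a constant. They therefore bounded the $\epsilon$-regret, which discounts a loss of $\epsilon$ per round. Optimizing $\epsilon$ in their theorem for Thompson sampling (BPT-TS) bounds the ordinary Bayes regret by about $(|\mathcal X|^2\kappa_T)^{1/7}T^{6/7}$. For infinite design sets they assumed a Lipschitz condition (C1) on $p_{\rm upper}$, and left open when it holds.

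This leaves a basic question. Is a threshold objective intrinsically harder than an average, and if so, by how much?

**Contributions.** First, we give an algorithm with Bayes regret $\tilde O(\min\{\kappa_T\sqrt T,\kappa_T^{2/5}T^{3/5}\})$ for every bounded monotone measure. Second, we prove a matching lower bound for the PTR measure itself. We also find the optimal exponent over fixed kernels with $\kappa_T=\tilde O(T^\alpha)$, which changes form at $\alpha=1/5$. Third, for Gaussian and Matérn kernels we recover the standard rates of continuous objectives. Finally, for the Gaussian kernel on the unit square we show that (C1) is false and that BPT-TS is polynomially suboptimal.

**Related works.** Regret $\tilde O(\sqrt{T\kappa_T})$ is the standard guarantee under a GP prior [2, 3]. Information-gain bounds are also known for worst-case [4], distributionally robust [5] and quantile [6] objectives. General measures are treated in [7, 8]. Their general guarantees require the credible interval of the measure to shrink uniformly with that of $f$, which fails for the PTR measure. Buckingham, Couckuyt and Branke [9] recently studied Thompson sampling and knowledge gradient for reliability maximization empirically. With a single environment, the problem is close to good-action identification [10]. To our knowledge, no matching upper and lower regret bounds in terms of $\kappa_T$ were known for the PTR measure.

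We use several established ideas:

- phased elimination for GPs [11], and experimental designs weighted by estimated regret [12];
- the asymmetric loss of posted pricing [13];
- random perturbations that keep discontinuities away from the optimum [14, 15];
- an eluder-type dimension [16], and partitions of the domain for Matérn kernels [17];
- the change of measure of [18].

The main new ingredients are an amortization of exploration cost over shifted problems (Lemma A.3) and a construction showing that it is tight (Lemma A.6).

## 2 Preliminaries

Let $\mathcal X$ be finite, let $\Omega$ be a compact metric space, and put $\mathcal Z=\mathcal X\times\Omega$. Appendix B.1 extends the upper bounds to countable $\mathcal X$ and, for the PTR measure, to continuous $\mathcal X$. In round $t$ the learner selects $(x_t,w_t)$ and receives $f(x_t,w_t)+\varepsilon_t$, with independent noise $\varepsilon_t\sim\mathcal N(0,\sigma^2)$.

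**Optimization Setting.** A *monotone measure* is a known family of Borel maps $\rho_x:C(\Omega)\to[0,1]$ such that $\rho_x(\phi)\le\rho_x(\psi)$ whenever $\phi\le\psi$ pointwise. We write $\rho_x(f)$ for $\rho_x(f(x,\cdot))$. Examples are the PTR measure, its infimum over a family of distributions, and the chance-constrained reward $v(x)\mathbf 1[p_{\rm upper}(x)\ge0.99]$ with known $v(x)\in[0,1]$.

As in [1], regret is charged at the queried designs:
$$R_T=\sum_{t=1}^T\Big(\sup_{x}\rho_x(f)-\rho_{x_t}(f)\Big),\qquad BR_T=\mathbb E[R_T].$$
The expectation is over the prior, the noise and the algorithm. For the PTR measure this is $BR_T(0)$ in the notation of [1].

### 2.1 Gaussian Process

We take $f\sim\mathcal{GP}(0,k)$, with $k(z,z)\le1$ and sample paths continuous in $w$. Put $d_k(z,z')^2=\mathbb E(f(z)-f(z'))^2$. We assume the following.

**(A1)** The reproducing kernel Hilbert space (RKHS) of $k$ contains a function $g\ge1$ with $\|g\|_k\le B$.

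**(A2)** For some $H\ge1$ and all $\epsilon\in(0,1]$, $\mathcal Z$ is covered by at most $(e/\epsilon)^H$ sets of $d_k$-diameter at most $\epsilon$.

Note that (A1) gives $1\le g\le B$. If $k\ge k_{\min}>0$, it holds with $g=k(\cdot,z_0)/k_{\min}$. Condition (A2) holds with $H=1+\log|\mathcal Z|$ on finite domains, and with constant $H$ for Hölder continuous kernels on bounded Euclidean sets. Gaussian and Matérn kernels on bounded sets thus satisfy both.

A *plan* $S$ is a finite multiset in $\mathcal Z$. Let $\sigma_S^2(z)$ be the posterior variance of $f(z)$ after one observation at each element of $S$. It does not depend on the observed values, and it does not increase when $S$ grows. For an integer $r\ge1$, we say that $S$ *$r$-resolves* a set if $\sigma_S^2\le\sigma^2/r$ on that set. With $K_S$ the kernel matrix of $S$, the maximum information gain is
$$\kappa_n=\sup_{|S|=n}\tfrac12\log\det(I+\sigma^{-2}K_S).$$

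Constants $C$ and $c$ may change between lines, and $\tilde O$ hides powers of $\log T$.

## 3 Proposed Algorithm

A design that may be optimal can lie next to a discontinuity, so querying it can cost a constant. A design that has already been eliminated may be known to lose very little, and may still be informative about the remaining candidates. Our algorithm gives each design a price that bounds its regret. It then buys the cheapest plan that resolves the candidates, using eliminated designs when they help. We call it priced elimination (BPT-PE).

### 3.1 Credible Interval of a Monotone Measure

For a sufficiently large universal constant $C_0$, set
$$\beta=C_0H\log(eHT),\qquad I=\lceil\log_2T\rceil,\qquad \eta_i=2^{-i},\qquad r_i=\lceil\sigma^2\beta/\eta_i^2\rceil .$$
Phase $i\in\{0,\dots,I\}$ has a candidate set $\mathcal X_i$ and executes a plan that $r_i$-resolves $\mathcal X_i\times\Omega$. Let $\mu_i$ be the posterior mean given all data at the end of that phase. For $s\in\mathbb R$ define
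$$F(x,s)=\rho_x(f-sg),\qquad V(s)=\max_xF(x,s),\qquad \hat F_i(x,s)=\rho_x(\mu_i-sg).$$
All three are nonincreasing in $s$. A positive $s$ acts as a safety margin.

**Lemma 3.1.** With probability at least $1-1/T$, every executed phase satisfies
$$F(x,s+\eta_i)\le\hat F_i(x,s)\le F(x,s-\eta_i)\qquad\text{for all }x\in\mathcal X_i,\ s\in\mathbb R.\tag{1}$$

The proof is in Appendix A.1.

### 3.2 Optimization

**Algorithm 1 (BPT-PE).** Start with $\mathcal X_0=\mathcal X$, $\ell_0\equiv0$ and $u_0=1$. For $i=0,1,\dots$, do the following until $T$ queries have been made.

1. For all $x\in\mathcal X$, set the price $c_i(x)=\max\{0,u_i-\ell_i(x)\}$. Put $G_i=\min_xc_i(x)$.
2. Among all plans in $\mathcal Z$ that $r_i$-resolve $\mathcal X_i\times\Omega$, find one of least cost $\sum_{(x,w)\in S}c_i(x)$. Call this cost $\Pi_i$.
3. If $\Pi_i\ge TG_i$ or $i=I+1$, *commit*: query a design of price $G_i$ in all remaining rounds.
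4. Otherwise execute the plan and update
$$u_{i+1}=\max_{x\in\mathcal X_i}\hat F_i(x,-\eta_i),\qquad \ell_{i+1}(x)=\begin{cases}\max\{\ell_i(x),\hat F_i(x,\eta_i)\},&x\in\mathcal X_i,\\ \ell_i(x),&x\notin\mathcal X_i,\end{cases}$$
$$\mathcal X_{i+1}=\Big\{x\in\mathcal X_i:\ \hat F_i(x,-\eta_i)\ge\max_{x'\in\mathcal X_i}\hat F_i(x',5\eta_i)\Big\}.$$

Resolving plans exist (Appendix A.1), and the minimum is attained because there are finitely many prices. The cost depends only on the number of queries at each design. Fixing in advance one plan for each candidate set and each feasible count vector therefore makes the choice measurable.

## 4 Theoretical Results

All proofs are in the Appendix. The upper bounds assume (A1) and (A2) and hold for every monotone measure.

**Theorem 4.1.** Put $\kappa=1+\kappa_T$ and $\bar\beta=1+\sigma^2\beta$. For a universal constant $C$, BPT-PE satisfies
$$BR_T\le CB\,\min\Big\{\kappa\sqrt{\bar\beta\,T\log(eT)},\ (\bar\beta\kappa)^{2/5}\,T^{3/5}\Big\}.$$

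Both terms are necessary, already for the PTR measure.

**Theorem 4.2.** Let $D$ be a power of two with $4\le D\le T$. There is a PTR problem with $|\mathcal Z|=O(T^2)$, $B=4$, $k(z,z)\ge1/16$ and $\kappa_T\le D\log(1+T/\sigma^2)$ on which every algorithm has
$$BR_T\ge \frac{c}{\log^2T}\min\big\{D\sqrt T,\ D^{2/5}T^{3/5}\big\}-1 .$$
The constant $c>0$ depends only on $\sigma$.

Here $H=O(\log T)$, so the two theorems match up to logarithmic factors. The hard kernel depends on $T$. The next theorem gives the answer when the kernel is fixed and $T\to\infty$.

**Theorem 4.3.** For $\alpha\in(0,1)$ let
$$e(\alpha)=\min\Big\{\frac{1+3\alpha}{2+2\alpha},\ \frac{3+\alpha}{5-\alpha}\Big\}.$$

(a) If $\kappa_T=\tilde O(T^\alpha)$, then BPT-PE has $BR_T=\tilde O(T^{e(\alpha)})$.

(b) There is a single PTR problem with countable $\mathcal X$, satisfying (A1), (A2) and $\kappa_T=O(T^\alpha\log T)$, on which every algorithm has $BR_T\ge c\,T^{e(\alpha)}/\log^6T$ for all large $T$.

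We have $(1+\alpha)/2<e(\alpha)<1$ for all $\alpha\in(0,1)$. So at every growth rate a threshold can cost a polynomial factor over $\sqrt{T\kappa_T}$, yet the regret stays sublinear. Standard kernels avoid this factor.

**Theorem 4.4.** Let $\mathcal Z\subseteq[0,1]^{\tilde d}$. BPT-PE has $BR_T=\tilde O(\sqrt T)$ for the Gaussian kernel, and $BR_T=\tilde O(T^{(\nu+\tilde d)/(2\nu+\tilde d)})$ for the Matérn kernel of any smoothness $\nu>0$. The constants do not depend on $|\mathcal X|$ or on the measure.

These are the orders obtained from $\sqrt{T\kappa_T}$ with the usual information-gain estimates [2, 19].

BPT-TS chooses $x_t$ to maximize the PTR measure of a posterior sample. On a continuous domain we let it act arbitrarily when no maximizer exists.

**Theorem 4.5.** Let $\mathcal X=\Omega=[0,1]$, let $P_w$ be uniform, and let $h\in\mathbb R$. Let $k$ be Gaussian, or Matérn with $\nu>2$. There is $c>0$ such that the following hold for the PTR measure.

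(a) Every algorithm has $BR_T\ge c\sqrt T$.

(b) BPT-TS has $BR_T\ge cT^{3/4}$, whatever rule selects $w_t$.

(c) With positive probability $p_{\rm upper}$ is not Lipschitz. Hence condition (C1) of [1] fails.

In this setting BPT-PE is optimal for the Gaussian kernel up to logarithmic factors. It beats BPT-TS polynomially for all the kernels in the theorem.

Finally, (A1) cannot be replaced by the lower bound on the prior variance assumed in [1].

**Proposition 4.6.** For each $T$ there is a PTR problem with $k(z,z)=1$, $|\mathcal Z|=O(T)$ and $\kappa_T=O(\log T)$ on which every algorithm has $BR_T\ge T/4$.

## 5 Conclusion

We found the optimal worst-case Bayes regret for the PTR measure in terms of the information gain. Monotonicity alone suffices to attain it, so the PTR measure is as hard as any bounded monotone measure.

Our results are statistical, and we give no running-time bound for step 2 of BPT-PE. The kernels in Theorems 4.2 and 4.3(b) are specially constructed, and we do not claim that the Matérn exponent in Theorem 4.4 is optimal. These two questions, and the corresponding theory for level set estimation, remain open.

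---

## A Proofs

### A.1 Regret Bound of BPT-PE

In the analysis we let the phases continue beyond round $T$ until the algorithm commits. This does not affect the first $T$ queries.

For $Z\subseteq\mathcal Z$, let $D_r(Z)$ be the greatest length of a sequence $z_1,z_2,\dots$ in $Z$ such that $\sigma^2_{S_{m-1}}(z_m)>\sigma^2/r$ for every $m$. Here $S_m$ consists of $r$ copies of each of $z_1,\dots,z_m$.

This length is finite. After $r$ observations at $z$, the standard deviation there is at most $(1+r/\sigma^2)^{-1/2}<\sigma/\sqrt r$. Since $\sigma_S$ is 1-Lipschitz for $d_k$, the points are uniformly separated, and (A2) applies. A sequence that cannot be extended gives a plan that $r$-resolves $Z$.

Let $K_m$ be the kernel matrix of $z_1,\dots,z_m$. The chain rule for information gain yields
$$m\log2\le\sum_{l=1}^m\log\big(1+r\sigma^{-2}\sigma^2_{S_{l-1}}(z_l)\big)=\log\det(I+r\sigma^{-2}K_m)\le2\kappa_{rm}.\tag{2}$$
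Put
$$D_r=D_r(\mathcal Z),\qquad Q_r=\min_{\mathcal P}\sum_{Z\in\mathcal P}D_r(Z)^2\le D_r^2,$$
where $\mathcal P$ ranges over finite partitions of $\mathcal Z$.

**Proof of Lemma 3.1.** We use the Dudley and Borell–TIS inequalities [20, Theorems 1.3.3 and 2.1.1]. If a separable centered GP $Y$ has variance at most $\tau^2$ and canonical covering numbers $\mathcal N(\epsilon)$, they give
$$\Pr\Big\{\sup|Y|>C\int_0^{2\tau}\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+\tau u\Big\}\le2e^{-u^2/2}.$$

Condition on the data at the end of phase $i$, and take $Y=f-\mu_i$ on $\mathcal X_i\times\Omega$. Its canonical metric is at most $d_k$, and we may take $\tau=\eta_i/\sqrt\beta\ge1/(2T\sqrt\beta)$. By (A2), the integral is at most $C\tau\sqrt{H\log(2eT\sqrt\beta)}$.

Take $u^2=2\log(2(I+1)T)$. For large $C_0$ the resulting threshold is at most $\tau\sqrt\beta=\eta_i$. By a union bound, with probability at least $1-1/T$ we have $|f-\mu_i|\le\eta_i\le\eta_ig$ on $\mathcal X_i\times\Omega$ in all executed phases. Monotonicity of $\rho_x$ gives (1). ∎

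Let $\mathcal E$ be the event of Lemma 3.1. Part (iv) of the next lemma says that a design which is nearly optimal with a safety margin is certified before it is eliminated.

**Lemma A.1.** On $\mathcal E$, the following hold after each executed phase $i$.

(i) If $F(x,0)\ge V(4\eta_i)$, then $x\in\mathcal X_{i+1}$.

(ii) If $x\in\mathcal X_{i+1}$, then $F(x,-2\eta_i)\ge V(6\eta_i)$.

(iii) $\ell_{i+1}(x)\le F(x,0)$ for all $x$, and $V(0)\le u_{i+1}\le V(-2\eta_i)$.

(iv) If $s\ge2\eta_i$ and $F(x,s)\ge V(2s)$, then $\ell_{i+1}(x)\ge F(x,s)$.

*Proof.* (i) Since $V(4\eta_i)\ge V(4\eta_{i-1})$, induction gives $x\in\mathcal X_i$. For every $x'\in\mathcal X_i$, (1) gives
$$\hat F_i(x,-\eta_i)\ge F(x,0)\ge V(4\eta_i)\ge\hat F_i(x',5\eta_i).$$

(ii) Let $x'$ maximize $F(\cdot,6\eta_i)$. Then $F(x',0)\ge V(6\eta_i)\ge V(8\eta_i)$, so $x'\in\mathcal X_i$, by (i) if $i\ge1$ and trivially if $i=0$. Hence
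$$F(x,-2\eta_i)\ge\hat F_i(x,-\eta_i)\ge\hat F_i(x',5\eta_i)\ge V(6\eta_i).$$

(iii) This follows from (1), because by (i) a maximizer of $F(\cdot,0)$ is never eliminated.

(iv) Let $j\le i$ be the first phase with $2\eta_j\le s$. If $j\ge1$, then $2s<4\eta_{j-1}$, so $F(x,0)\ge V(2s)\ge V(4\eta_{j-1})$ and $x\in\mathcal X_j$ by (i). If $j=0$, then $x\in\mathcal X_j$ trivially. Thus
$$\ell_{i+1}(x)\ge\hat F_j(x,\eta_j)\ge F(x,2\eta_j)\ge F(x,s).\qquad∎$$

The function $g$ has the form $g(z)=\mathbb E[\hat gf(z)]$, where $\hat g$ lies in the closed linear span of $f$ and has variance $\|g\|_k^2$. Taking $\xi=\hat g/\|g\|_k^2$ gives
$$f=f_\perp+\xi g,\qquad \xi\sim\mathcal N(0,\|g\|_k^{-2})\ \text{ independent of }f_\perp.\tag{3}$$

**Lemma A.2.** Let $\Delta>0$ and let $\Psi\ge0$ be Borel. Suppose that $\sum_{j=0}^{N-1}\Psi(\phi-j\Delta g)\le M$ for every $\phi\in C(\mathcal Z)$. Then
$$\mathbb E\Psi(f)\le M(B\Delta+1/N).$$

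*Proof.* Fix $f_\perp$. By hypothesis, $s\mapsto\Psi(f_\perp+sg)$ has integral at most $M\Delta$ over each interval $[mN\Delta,(m+1)N\Delta)$, $m\in\mathbb Z$. Let $\varphi$ be the density of $\xi$. Its suprema over these intervals sum to
$$2\sum_{m\ge0}\varphi(mN\Delta)\le2\varphi(0)+\frac1{N\Delta}\le B+\frac1{N\Delta}.$$
Multiplying the two bounds proves the claim. ∎

The next lemma is deterministic. Its index $j$ will describe the problem shifted by $j\Delta g$. A design that is expensive to explore in one problem is cheap in the neighboring problems with smaller index.

**Lemma A.3.** Let $A_j\subseteq\mathcal X$ be arbitrary sets and let $v_j\in[0,1]$ be nonincreasing, for $j\in\mathbb Z$. Let $\Gamma_j$ be the least cost of a plan that $r$-resolves $A_j\times\Omega$ when a query at $x$ costs
$$\min\big(\{1\}\cup\{v_{j-1}-v_{j'+1}:\ j'>j,\ x\in A_{j'}\}\big).$$
Then, for all integers $L\ge1$ and $n\ge0$,
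$$\sum_{j=0}^{L^2-1}\Gamma_j\le3rD_rL,\qquad\sum_{j=0}^{2^n-1}\Gamma_j\le(1+4n)\,rQ_r .$$

*Proof.* Fix $Z\subseteq\mathcal Z$ and put $D=D_r(Z)$. Define $\Gamma_j^Z$ like $\Gamma_j$, but with target $Z\cap(A_j\times\Omega)$.

For a finite integer interval $J$, perform the following *sweep*. Start with the empty plan and visit $j\in J$ in decreasing order. At index $j$, while some point of $Z\cap(A_j\times\Omega)$ has variance above $\sigma^2/r$, add $r$ copies of that point. Let $n_j(J)$ be the number of points chosen at index $j$. By the definition of $D$,
$$\sum_{j\in J}n_j(J)\le D.\tag{4}$$

Put $\operatorname{drop}(J)=v_{\min J-1}-v_{\max J+1}$. The sweep stopped after index $j$ resolves the target of $\Gamma_j^Z$. At the prices of $\Gamma_j^Z$, each query chosen before index $j$ costs at most $\operatorname{drop}(J)$. Therefore
$$\Gamma_j^Z\le rD\operatorname{drop}(J)+r\,n_j(J)\qquad(j\in J).\tag{5}$$
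The drops of disjoint intervals sum to at most 2, because $v_j-v_{j+1}$ is counted only by intervals containing $j$ or $j+1$.

For the first claim, take $Z=\mathcal Z$ and split $\{0,\dots,L^2-1\}$ into $L$ intervals of length $L$. Summing (5) and using (4) gives $2rDL+rDL$.

For the second claim, let $\{j\}=J^0\subset\dots\subset J^n=\{0,\dots,2^n-1\}$ be the dyadic intervals containing $j$. There are three cases.

- If $n_j(J^0)=0$, then $\Gamma_j^Z=0$.
- If $n_j(J^m)>0$ for every $m$, use $\Gamma_j^Z\le rD$. By (4) for $J^n$, there are at most $D$ such indices.
- Otherwise, assign $j$ to the smallest $J^m$ with $n_j(J^m)=0$. Then $m\ge1$, $n_j(J^{m-1})>0$, and $\Gamma_j^Z\le rD\operatorname{drop}(J^m)$ by (5).

By (4) applied to its two halves, each dyadic interval is assigned at most $2D$ indices. Each of the $n$ scales therefore contributes at most $4rD^2$, and
$$\sum_{j=0}^{2^n-1}\Gamma_j^Z\le(1+4n)\,rD_r(Z)^2.$$
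Finally, merging plans shows that $\Gamma_j\le\sum_{Z\in\mathcal P}\Gamma_j^Z$ for every finite partition $\mathcal P$. ∎

**Lemma A.4.** For a universal constant $C$, BPT-PE satisfies
$$BR_T\le CB\Big[1+\sum_{i=0}^I\min\big\{T\eta_i,\ \ r_i\eta_i^{1/2}D_{r_i},\ \ (i+1)r_i\eta_iQ_{r_i}\big\}\Big].\tag{6}$$

*Proof.* Let $\iota$ be the index at which the algorithm commits. On $\mathcal E$, Lemma A.1(iii) shows that $c_i(x)$ bounds the regret of $x$. The rule in step 3 then gives
$$R_T\le\sum_{i=0}^{\min\{\iota,I\}}\min\{\Pi_i,TG_i\}+\mathbf 1[\iota=I+1]\,TG_{I+1}.\tag{7}$$
For $i=0$ all prices equal 1, so $G_0=1$ and $\Pi_0\le r_0\min\{D_{r_0},Q_{r_0}\}$.

Fix $i\ge1$. Put $\eta=\eta_{i-1}$ and $\Delta=10\eta=20\eta_i$, and define
$$v_j=V(j\Delta),\qquad A_j=\{x:\ F(x,j\Delta-2\eta)\ge V(j\Delta+6\eta)\}.$$
Let $\Gamma_j(f)$ be the quantity in Lemma A.3, with $r=r_i$. These objects depend only on $f$. Replacing $f$ by $f-m\Delta g$ replaces $(A_j,v_j)$ by $(A_{j+m},v_{j+m})$. Hence $\Gamma_0(f-m\Delta g)=\Gamma_m(f)$.

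We claim that on $\mathcal E\cap\{i\le\iota\}$,
$$\Pi_i\le\Gamma_0(f),\qquad G_i\le v_{-1}-v_1.\tag{8}$$
Apply Lemma A.1 to phase $i-1$. Parts (ii) and (iii) give $\mathcal X_i\subseteq A_0$ and $u_i\le v_{-1}$. Let $j\ge1$, $x\in A_j$ and $s=j\Delta-2\eta$. Since $s\ge8\eta$, we have $F(x,s)\ge V(s+8\eta)\ge V(2s)$. Part (iv) now gives
$$\ell_i(x)\ge F(x,s)\ge V(j\Delta+6\eta)\ge v_{j+1}.$$
So $c_i(x)\le v_{-1}-v_{j+1}$. The algorithm's prices are thus at most those defining $\Gamma_0$, which proves the first inequality in (8). The second follows from (iv), applied with $s=\Delta$ to a maximizer of $F(\cdot,\Delta)$.

Now combine Lemmas A.2 and A.3, first with $L=\lceil\eta_i^{-1/2}\rceil$ and $N=L^2$, and then with $N=2^i$. In both cases $B\Delta+1/N\le21B\eta_i$. Hence
$$\mathbb E\Gamma_0(f)\le126\,B\,r_i\eta_i^{1/2}D_{r_i},\qquad\mathbb E\Gamma_0(f)\le21(1+4i)\,B\,r_i\eta_iQ_{r_i}.$$
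Also $\sum_j(v_{j-1}-v_{j+1})\le2$, so Lemma A.2 with $N\to\infty$ gives $\mathbb E[v_{-1}-v_1]\le40B\eta_i$.

Insert (8) into (7), and bound the expectation of each minimum by the minimum of the expectations. The last term of (7) contributes at most $20B$, and the complement of $\mathcal E$ contributes at most 1. ∎

**Proof of Theorem 4.1.** We have $r_i\le\bar\beta\eta_i^{-2}$. Put $\eta_*=2\sqrt{\bar\beta\kappa/T}$. If $\eta_i\ge\eta_*$, then $4\kappa r_i\le T$. This implies $D_{r_i}\le4\kappa$, since otherwise (2) with $m=\lfloor4\kappa\rfloor>3\kappa$ would give $3\kappa\log2<2\kappa_T$, which is false.

For any $\eta\ge\eta_*$, split the sum in (6) according to whether $\eta_i<\eta$. The sum is at most
$$2T\eta+C\min\big\{\bar\beta\kappa\,\eta^{-3/2},\ \bar\beta\kappa^2\eta^{-1}\log(eT)\big\}.$$
The choice $\eta=2\kappa\sqrt{\bar\beta\log(eT)/T}\ge\eta_*$ gives the first bound. If $\bar\beta\kappa\le T$, the choice $\eta=2(\bar\beta\kappa/T)^{2/5}\ge\eta_*$ gives the second. If $\bar\beta\kappa>T$, the second follows from $BR_T\le T$. ∎

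**Proof of Theorem 4.3(a).** Put
$$\lambda=\frac{2\alpha}{1-\alpha},\qquad q=2+\lambda+\min\{\lambda,\tfrac12\},\qquad\text{so that}\quad e(\alpha)=1-\frac1q.\tag{9}$$
By (2), $D_r\le3\kappa_{rD_r}\le C(rD_r)^\alpha\log^C(erD_r)$ whenever $D_r\ge1$. As $\alpha<1$, this first shows that $D_r$ is polynomially bounded in $r$. It then gives $D_r\le Cr^{\lambda/2}\log^C(er)$.

Thus $D_{r_i}=\tilde O(\eta_i^{-\lambda})$. Since $Q_r\le D_r^2$, the $i$th term of (6) is $\tilde O(\min\{T\eta_i,\eta_i^{1-q}\})=\tilde O(T^{1-1/q})$. ∎

We will twice use the following fact. If $K=K'+K''$ with both parts positive semidefinite, and $a>0$, then concavity of $\log\det$ gives
$$\log\det(I+aK)\le\operatorname{rank}(K')\log(1+a\operatorname{tr}K)+a\operatorname{tr}K''.\tag{10}$$

**Lemma A.5.** For the Matérn kernel on $\mathcal Z\subseteq[0,1]^{\tilde d}$, we have $Q_r\le Cr^{\tilde d/(2\nu)}\log^2(er)$. Here $C$ depends only on the kernel, $\tilde d$ and $\sigma$.

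*Proof.* The spectral density satisfies $\varsigma(\zeta)\le C(1+|\zeta|)^{-2\nu-\tilde d}$. Consider a cube with side $l\le1$ and center $z_0$. The features $\phi_z(\zeta)=e^{\mathrm i\zeta^\top(z-z_0)}$ represent $k$ in $L^2(\varsigma)$, viewed as a real Hilbert space.

Let $m=\lfloor\nu\rfloor$. Let $W$ be the real span of the functions $(\mathrm i\zeta)^a\mathbf 1[|\zeta|\le1/l]$ over multi-indices $|a|\le m$. Since $m+1>\nu$, Taylor's formula gives, for $z$ in the cube,
$$\operatorname{dist}(\phi_z,W)^2\le Cl^{2m+2}\int_{|\zeta|\le1/l}|\zeta|^{2m+2}\varsigma\,d\zeta+\int_{|\zeta|>1/l}\varsigma\,d\zeta\le C_1l^{2\nu}.$$

Choose the largest $l\le1$ with $C_1l^{2\nu}\le\sigma^2/(4r)$. For $n$ points in the cube, split the kernel matrix by projecting the features onto $W$ and $W^\perp$. If the points form a sequence as in the definition of $D_r$, then (2) and (10) give
$$n\log2\le\dim W\cdot\log(1+rn/\sigma^2)+n/4.$$
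Hence $n\le C\log(er)$. Partitioning $\mathcal Z$ by $O(r^{\tilde d/(2\nu)})$ such cubes proves the lemma. ∎

**Proof of Theorem 4.4.** For the Gaussian kernel, $\kappa_T=O(\log^{\tilde d+1}T)$ [2, Theorem 5], and Theorem 4.1 applies. For the Matérn kernel, Lemma A.5 bounds the $i$th term of (6) by
$$\tilde O\big(\min\{T\eta_i,\ \eta_i^{-1-\tilde d/\nu}\}\big)=\tilde O\big(T^{(\nu+\tilde d)/(2\nu+\tilde d)}\big).\qquad∎$$

### A.2 Lower Bounds

We first embed a pricing problem in the PTR measure. Take a finite or infinite sequence $1/2=p_0<p_1<\cdots$ with supremum 1. Let $\Omega$ be its index set, with a point at infinity added in the infinite case. Let $P_w(w\le j)=p_j$ and $h=1/4$.

Each design $x$ has a *level* $j(x)\ge1$. Let $(e_x)$ be a centered Gaussian family with variances at most 1, and let $\xi\sim\mathcal N(0,1)$ be independent of it. Define
$$f(x,w)=\begin{cases}(\xi+e_x)/(4p_{j(x)}),&w\le j(x),\\ \xi/4,&w>j(x).\end{cases}$$
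The variances lie in $[1/16,1/2]$, and $g(z)=\mathbb E[4\xi f(z)]$ verifies (A1) with $B=4$. Whenever $\xi\le1$,
$$p_{\rm upper}(x)=p_{j(x)}\,\mathbf 1[\xi+e_x>p_{j(x)}].$$
We say that $x$ *passes* if this indicator is 1.

**Ladders.** Let $N\ge16$ and $D\ge4$ be powers of two, let $0<\omega\le1/2$, and let $\Lambda\ge\sqrt{2\log D}$. Let $L\ge4$ be the largest power of two not exceeding $\min\{D,\sqrt N\}$. Put
$$K=D/L,\qquad\delta=\omega/N,\qquad\chi=4\log(ND)/D.$$
An $(N,D,\omega,\Lambda)$-*ladder* consists of $N$ consecutive levels with $p_j-p_{j-1}=\delta$, each holding $K$ designs. Its levels are grouped into consecutive *blocks* of $L$. For its designs,
$$e_x=\frac{\delta}{4\Lambda}\langle a_x,\theta\rangle,\qquad\theta\sim\mathcal N(0,I_D),$$
where $\theta$ is independent of $\xi$ and of all $e_x$ outside the ladder. The vectors $a_x$ satisfy two requirements.

- The $D$ vectors in each block form an orthonormal basis.
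- Vectors in different blocks satisfy $\langle a_x,a_{x'}\rangle^2\le\chi$.

Such vectors exist. For independent uniformly random bases, each pair violates the second requirement with probability at most $2e^{-D\chi/2}=2(ND)^{-2}$, by the spherical cap bound [21, Lemma 2.2]. There are at most $(ND)^2/32$ pairs.

The construction leaves no cheap way to learn about one level. Queries at that level usually fail, the other levels of its block are orthogonal to it, and other blocks are costly and only weakly correlated with it.

**Lemma A.6.** Suppose the problem contains an $(N,D,\omega,\Lambda)$-ladder. Let $\mathcal G$ be the event that $|e_x|\le\delta/4$ for all designs in or above the ladder. Then every algorithm has
$$BR_T\ge\frac{c\,\omega^2}{\Lambda^2\log(ND)}\min\Big\{\frac TN,\ ND^2,\ N^{3/2}D\Big\}-T\Pr(\mathcal G^c),$$
where $c>0$ depends only on $\sigma$.

*Proof.* **Step 1: critical values of $\xi$.** Let $\bar\Phi$ be the standard Gaussian tail. Since $4K\le D$, we have $\bar\Phi(\Lambda)\le\frac12e^{-\Lambda^2/2}\le1/(8K)$.

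For a level $j$ in the upper half of its block, let $W_j$ be the set of $\xi$ for which $b=4\Lambda(p_j-\xi)/\delta$ satisfies
$$\frac1{4K}\le\bar\Phi(b)\le\frac1{2K}.$$
Such $b$ lie in $[0,\Lambda]$, so $W_j\subseteq[p_j-\delta/4,p_j]\subseteq[1/2,1]$. On $[0,\Lambda]$ we have $|(\log\bar\Phi)'(b)|\le b+1\le2\Lambda$. Thus $W_j$ has length at least $\delta\log2/(8\Lambda^2)$. The $N/2$ windows are disjoint, and so
$$\Pr\Big(\xi\in\bigcup_jW_j\Big)\ge c\,\omega/\Lambda^2.\tag{11}$$

**Step 2: a lower bound on the realized regret.** Fix $\xi\in W_j$. Let $x^1,\dots,x^K$ be the designs of level $j$. The variables $\theta_i=\langle a_{x^i},\theta\rangle$ are independent standard Gaussians, and $x^i$ passes exactly when $\theta_i>b$. Define the disjoint events
$$E_0=\{\theta_l\in[-\Lambda,b]\ \ \forall l\},\qquad E_i=\{\theta_i\in(b,\Lambda],\ \theta_l\in[-\Lambda,b]\ \ \forall l\ne i\}.$$
A union bound gives $\Pr(E_0\mid\xi)\ge3/8$ and $\Pr(E_i\mid\xi)\ge3/(64K)$.

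Let $n_i$ count the queries at $x^i$, and let $n_{\rm far}$ count the queries outside the block of $j$. Put
$$\tilde R=\mathbf 1_{E_0}\cdot\frac12\Big(\sum_in_i+L\delta\,n_{\rm far}\Big)+\sum_i\mathbf 1_{E_i}\,\delta\,(T-n_i),$$
and put $\tilde R=0$ when $\xi$ lies in no window.

On $\mathcal G$, all designs of level $j-1$ pass and all designs above level $j$ fail. On $\mathcal G\cap E_0$, the optimal value is therefore $p_{j-1}\ge1/2$. A query at level $j$ or above then loses at least $1/2\ge L\delta/2$. A query below the block loses at least $L\delta/2$, because $j$ is in the upper half of its block. On $\mathcal G\cap E_i$, every design other than $x^i$ loses at least $\delta$.

Hence $R_T\ge\tilde R$ on $\mathcal G$. Since $\tilde R\le T$,
$$BR_T\ge\mathbb E\tilde R-T\Pr(\mathcal G^c).\tag{12}$$

**Step 3: change of measure.** For $0\le i\le K$, let $P_i$ be the law of the history given $\xi$ and $E_i$, and let $\mathbb E_i$ be its expectation.

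Couple the functions under $E_0$ and $E_i$ by resampling $\theta_i$ from its law conditioned on $(b,\Lambda]$. Keep the component of $\theta$ orthogonal to $a_{x^i}$, and all other variables, unchanged. This changes $f(x,w)$ by at most $\frac\delta4|\langle a_x,a_{x^i}\rangle|$ inside the ladder, and not at all outside it. The chain rule and the joint convexity of relative entropy give
$$\mathrm{KL}(P_0\|P_i)\le\frac{\delta^2}{32\sigma^2}\,\mathbb E_0[n_i+\chi\,n_{\rm far}].$$

Put
$$m_0=\frac12\,\mathbb E_0\Big[\sum_in_i+L\delta n_{\rm far}\Big],\qquad m_*=\min\Big\{\frac{T\delta}4,\ \frac{\sigma^2K}{\delta^2},\ \frac{\sigma^2L}{\chi\delta}\Big\}.$$
If $m_0>m_*$, then $\mathbb E[\tilde R\mid\xi]\ge\frac38m_*$. Otherwise
$$\frac1K\sum_i\mathrm{KL}(P_0\|P_i)\le\frac{\delta^2m_0}{16\sigma^2}\Big(\frac1K+\frac\chi{L\delta}\Big)\le\frac18 .$$
Pinsker's and Jensen's inequalities then give $\frac1K\sum_i\mathbb E_in_i\le2m_0+T/4\le T/2$. Hence $\mathbb E[\tilde R\mid\xi]\ge\frac3{128}\delta T\ge\frac3{32}m_*$.

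**Step 4: conclusion.** By (11), $\mathbb E\tilde R\ge c\,\omega m_*/\Lambda^2$. Since $\delta\le1/N$ and $L^2\le N$,
$$\frac K{\delta^2}\ge NDL,\qquad\frac L{\chi\delta}\ge\frac{NDL}{4\log(ND)}.$$
Together with $T\delta=T\omega/N$, $L\ge\frac12\min\{D,\sqrt N\}$ and (12), this proves the lemma. ∎

**Proof of Theorem 4.2.** Use one ladder with $\omega=1/2$ and $\Lambda^2=8\log T$. Let $N$ be the least power of two with
$$N\ge16\max\{\sqrt T/D,\ (T/D)^{2/5}\}.$$
Then $16\le N\le32\sqrt T$, $|\mathcal X|\le8T^{3/2}$ and $|\Omega|=N+1$. The kernel has rank at most $D+1$, which gives the bound on $\kappa_T$. Also $\Pr(\mathcal G^c)\le|\mathcal X|e^{-\Lambda^2/2}\le1/T$.

By the choice of $N$, the minimum in Lemma A.6 equals $T/N$. This is at least $\frac1{32}\min\{D\sqrt T,D^{2/5}T^{3/5}\}$. ∎

**Proof of Theorem 4.3(b).** Take $\lambda$ and $q$ from (9). Stack independent ladders $n=4,5,\dots$ in increasing order of level, with
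$$N_n=2^n,\qquad D_n=2^{\lceil\lambda n\rceil+1},\qquad\omega_n=\frac3{2n(n-1)},\qquad\Lambda_n^2=An,$$
where $A$ is a large constant depending on $\lambda$. The widths $\omega_n$ sum to $1/2$. The spacings $\delta_n\le2^{-n}$ are decreasing.

For any $m$, the variable $\xi$ and the ladders up to $m$ span a space of dimension $O(2^{\lambda m})$. The remaining part of each $f(z)$ has variance at most $4^{-m}$. By (10),
$$\kappa_T\le C2^{\lambda m}\log(1+T/\sigma^2)+T4^{-m}/\sigma^2.$$
Taking $2^m\asymp T^{1/(2+\lambda)}$ gives $\kappa_T=O(T^\alpha\log T)$.

The ladders up to $m$ contain $O(2^{(1+\lambda)m})$ distinct variables $f(z)$. Every other $f(z)$ is within $L^2$-distance $2^{-m}$ of the segment $\{s\xi:1/4\le s\le1/2\}$. This proves (A2).

Given a large $T$, let $n$ be the least integer with $2^{qn}\ge T$, and apply Lemma A.6 to ladder $n$. For large $A$,
$$\Pr(\mathcal G^c)\le\sum_{m\ge n}N_mD_me^{-Am/2}\le2^{-qn}\le1/T.$$
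Moreover,
$$\min\{N_nD_n^2,\ N_n^{3/2}D_n\}\ge N_n^{q-1}\ge T/N_n\ge\tfrac12T^{1-1/q}.$$
The prefactor in Lemma A.6 is at least $cn^{-6}$, and $n=O(\log T)$. The claim follows. ∎

**Proof of Proposition 4.6.** Divide the plane into $M=\lceil8(1+T/\sigma^2)\rceil$ equal sectors, one for each design. Let $a_{x,1},a_{x,2}$ be the inward unit normals of sector $x$. Put $f(x,w)=\langle a_{x,w},\theta\rangle$ with $\theta\sim\mathcal N(0,I_2)$. Take $h=0$ and $P_w$ uniform on $\{1,2\}$. The kernel has rank two.

Almost surely, the sector containing $\theta$ has value 1, and all others have value at most $1/2$. In every round the posterior density of $\theta$ is at most $(1+T/\sigma^2)/(2\pi)$. A sector meets the disc of radius 2 in area $4\pi/M$, and $\Pr(|\theta|>2)=e^{-2}$. Thus $x_t$ is optimal with probability at most $1/4+e^{-2}<1/2$. Each round therefore has expected regret at least $1/4$. ∎

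## B Extension to Infinite Design Sets

### B.1 Regret Bound of BPT-PE when $\mathcal X$ Is Infinite

Suppose that a fixed countable subset of $\mathcal X$ almost surely has the same supremum of $\rho_x(f)$ as $\mathcal X$. This is trivial for countable $\mathcal X$. It also holds for the PTR measure when $\mathcal X\subseteq\mathbb R^d$ and $f$ is continuous. In that case Fatou's lemma makes $p_{\rm upper}$ lower semicontinuous, so any countable dense subset works.

By monotone convergence there is a finite deterministic $\mathcal X'\subseteq\mathcal X$ with
$$\mathbb E\Big[\sup_{x\in\mathcal X}\rho_x(f)-\max_{x\in\mathcal X'}\rho_x(f)\Big]\le1/T.$$
Restriction to $\mathcal X'$ preserves (A1) and (A2), and does not increase $\kappa_T$, $D_r$ or $Q_r$. None of our upper bounds involves $|\mathcal X'|$. So BPT-PE run on $\mathcal X'$ satisfies Theorems 4.1, 4.3(a) and 4.4 against the optimum over all of $\mathcal X$, at an additional regret of at most 1.

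### B.2 Lower Bound for BPT-TS and Condition (C1)

We work in the setting of Theorem 4.5. The next lemma shows that, with positive probability, the optimal design is the point at which a new failure region appears.

**Lemma B.1.** There is a set $\mathcal U$ of functions with $\pi_0=\Pr(f\in\mathcal U)>0$ and the following property. For $f\in\mathcal U$, $p_{\rm upper}$ has a unique maximizer $x^\circ(f)\in(0,1)$, and
$$p_{\rm upper}(x^\circ)-p_{\rm upper}(x)\ge\begin{cases}(x^\circ-x)/200,&x\le x^\circ,\\ \sqrt{x-x^\circ}/10,&x\ge x^\circ.\end{cases}\tag{13}$$
Moreover, $m_f(x)=\min_{w\le1/2}f(x,w)-h$ satisfies $|m_f(x)|\le|x-x^\circ|$.

*Proof.* For these kernels the sample paths are $C^2$ [20, §1.4]. The support of a centered Gaussian measure on a separable Banach space is the closure of its RKHS [22, Theorem 3.6.1]. Here the spectral density is positive and continuous. The RKHS therefore contains the restriction of every real function whose Fourier transform is smooth and compactly supported. These restrictions are dense in $C^2([0,1]^2)$, so every $C^2$ ball has positive probability.

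Let $\mathcal U$ be a small $C^2$ ball around
$$f_0(x,w)=h+\Big[\big(w-\tfrac14\big)^2-\tfrac1{16}\big(x-\tfrac12\big)\Big]\Big[\tfrac34+\tfrac x{100}-w\Big].$$
If the ball is small enough, each $f\in\mathcal U$ has three properties.

1. For $w\le1/2$, we have $-1\le\partial_xf\le-1/100$ and $|\partial_w^2f|\le4$. Also $f>h$ at $w=0$ and $w=1/2$. These inequalities hold strictly for $f_0$, by direct calculation.
2. The function $m_f$ has a unique zero $x^\circ\in(0,1)$, and $f(x^\circ,w)=h$ for exactly one $w\le1/2$. Indeed, $m_f$ is strictly decreasing and changes sign. For $f_0$ the only contact point is $(1/2,1/4)$, where $\partial_w^2f_0>0$. For nearby $f$, all contact points lie in a region of strict convexity in $w$.
3. For $w\ge1/2$, we have $f(x,w)>h$ exactly when $w<\gamma(x)$, where $1/200\le\gamma'\le1/50$. This follows from the implicit function theorem, since $f_0$ crosses $h$ transversally along $w=3/4+x/100$.

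Consequently,
$$p_{\rm upper}(x)=\gamma(x)-\big|\{w\le1/2:\ f(x,w)\le h\}\big|.$$
For $x\le x^\circ$ the last term vanishes, which gives the first case of (13).

For $x>x^\circ$, property 1 gives $m_f(x)\le-(x-x^\circ)/100$. The minimum is attained at an interior point $w_0$, so
$$f(x,w)-h\le m_f(x)+2(w-w_0)^2\qquad(0\le w\le1/2).$$
The right side is nonpositive on an interval of length $\sqrt{2|m_f(x)|}\ge0.14\sqrt{x-x^\circ}$. This interval lies inside $(0,1/2)$, because $f>h$ at both endpoints. Meanwhile $\gamma$ increases by at most $0.02(x-x^\circ)$. This proves the second case of (13).

The bound on $|m_f|$ follows from $|\partial_xf|\le1$. ∎

**Proof of Theorem 4.5.** Part (c) follows from the second case of (13), because (C1) would make $p_{\rm upper}$ Lipschitz almost surely.

For the other parts, use the decomposition (3). Condition on $f_\perp$, the history before round $t$, and $x_t$. Then $\xi$ is Gaussian with precision
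$$\|g\|_k^2+\sigma^{-2}\sum_{l<t}g(x_l,w_l)^2\le B^2(1+t/\sigma^2).$$
Since $g\ge1$, the quantity $m_f(x_t)$ increases with $\xi$ at rate at least 1. Hence $\Pr(|m_f(x_t)|\le s)\le sB\sqrt{1+t/\sigma^2}$ for all $s>0$.

Put $s_t=\pi_0^2/(2B\sqrt{1+t/\sigma^2})$. By Lemma B.1, every algorithm satisfies
$$\Pr\big(f\in\mathcal U,\ |x_t-x^\circ(f)|\le s_t\big)\le\pi_0^2/2.\tag{14}$$
By (13) and (14), the expected regret in round $t$ is at least $\pi_0s_t/400$. Summing over $t$ proves (a).

For (b), let $\hat f$ be the posterior sample in round $t$. Given the history, $f$ and $\hat f$ are independent and identically distributed. Jensen's inequality gives $\Pr(f\in\mathcal U,\hat f\in\mathcal U)\ge\pi_0^2$. On this event $x_t=x^\circ(\hat f)$, so (14) yields
$$\Pr\big(f,\hat f\in\mathcal U,\ |x^\circ(\hat f)-x^\circ(f)|>s_t\big)\ge\pi_0^2/2.$$
By exchangeability, half of this probability belongs to the case $x^\circ(\hat f)>x^\circ(f)+s_t$. By (13), the expected regret in round $t$ is then at least $\pi_0^2\sqrt{s_t}/40\ge ct^{-1/4}$. Summing over $t$ proves (b). ∎
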